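# On the Number of Local Minimizations Needed to Reach a Global Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno proved that local minima with finite value of strictly increasing functionals on decomposable sets are global. We determine how far this can be made quantitative in $L^p(T,\mathbb R^d)$, for $1\le p<\infty$ and a non-atomic measure. Suppose that the initial sublevel set has finite diameter $D$, and that one minimizes repeatedly over balls of radius $r\le D$, the minima being attained and finite. Then a global minimum is reached in $O((D/r)^{\max\{p,d\}})$ steps, with an extra logarithmic factor when $p=d\ge2$. Integral functionals with Lipschitz integrands show that these bounds are sharp, logarithm included. For functions from a probability space into a cube, no deterministic method based on such minimizations has a better exponent, while a method following a space-filling curve removes the logarithm.

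**Mathematics Subject Classification (2020):** Primary 90C26; Secondary 49K27, 90C60, 28B20.

**Key words:** Increasing functional, decomposable set, ball-proximal method, nearest neighbor path, lower complexity bound.

When the local minima of a functional are known to be global, it is natural to ask whether local minimization actually finds one, and how fast.

Giner [6, 7] proved that local minima of integral functionals on decomposable sets are global, and Bonanno [3] replaced the integral by an arbitrary strictly increasing functional. These results are qualitative. On the quantitative side, Gruntkowska, Li, Rane and Richtárik [9] showed that repeated minimization over Euclidean balls of radius $r$ terminates for convex functions and for certain generalizations of them. The functionals of [3] need not be convex or even continuous, and their domains are in general not compact.

We show that, in $L^p(T,\mathbb R^d)$, this procedure still terminates if the initial sublevel set is bounded and the successive minima exist and are finite. The bound on the number of steps does not otherwise depend on the functional (Theorem 1). We then construct examples showing that the bound is of the right order for all $p$ and $d$, and exact up to an additive constant when $d=1$ (Theorem 2). Finally, for functions with values in a cube, we find the optimal order among all deterministic methods which minimize over balls of radius at most $r$ (Theorem 3). The simple procedure has this order except when $p=d\ge2$, where it loses exactly a logarithm.

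In what follows, $(T,\mathcal F,\mu)$ is a σ-finite non-atomic measure space with $\mu(T)>0$, and $1\le p<\infty$. We write $|\cdot|$ for the Euclidean norm of $\mathbb R^d$ and $\|\cdot\|$ for the norm of $L^p(T,\mathbb R^d)$. The set $X\subseteq L^p(T,\mathbb R^d)$ is non-empty and decomposable: it contains $1_Au+1_{T\setminus A}v$ whenever $u,v\in X$ and $A\in\mathcal F$. For $q\in X$ and $r>0$, put
$$B(q,r)=\{v\in X:\|v-q\|\le r\}.$$
Let $M$ be the set of measurable functions from $T$ into $\overline{\mathbb R}$, modulo equality a.e. The first definition is taken from [3].

DEFINITION 1. We call $J:M\to\overline{\mathbb R}$ *increasing* if $\alpha\le\beta$ a.e. implies $J(\alpha)\le J(\beta)$. We call it *strictly increasing* if, in addition, $J(\alpha)<J(\beta)$ whenever $\alpha\le\beta$ a.e., $\alpha\ne\beta$ and $J(\beta)\in\mathbb R$.

Given $f:T\times\mathbb R^d\to\overline{\mathbb R}$ with $f(\cdot,u(\cdot))\in M$ for all $u\in X$, we set $J_f(u)=J(f(\cdot,u(\cdot)))$. Since $\|1_{A_n}(u-v)\|\to0$ when $\mu(A_n)\to0$, Theorems 1 and 2 of [3] apply to the norm topology. They give the following facts.

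(B1) If $J$ is strictly increasing, every local minimum of $J_f$ in $X$ at which $J_f$ is finite is global.

(B2) If $J$ is increasing, every strict local minimum of $J_f$ in $X$ is global.

DEFINITION 2. A finite or infinite sequence $u_0,u_1,\dots$ in $X$ is a *descent sequence of radius $r$* if all the values $J_f(u_k)$ are finite and each $u_{k+1}$ minimizes $J_f$ on $B(u_k,r)$.

DEFINITION 3. Points $x_0,\dots,x_n\in\mathbb R^d$ form a *nearest neighbor path* if the edge lengths $\ell_k=|x_{k+1}-x_k|$ satisfy $\ell_k\le|x_j-x_k|$ for all $j\ge k+2$. The path is *strict* if all these inequalities are strict.

We shall use the notation
$$\Lambda=\frac1{1-2^{-p}},\qquad 
\Phi(s)=\begin{cases}s^d\log(1+s)&\text{if }p=d\ge2,\\ s^{\max\{p,d\}}&\text{otherwise.}\end{cases}$$
The letters $c$, $C$, $r_0$ denote positive constants depending only on $p$ and $d$.

The first lemma turns minimality on a ball of $L^p$ into a pointwise statement.

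LEMMA 1. *Let $y$ minimize $J_f$ on $B(q,r)$, with $J_f(y)\in\mathbb R$, and suppose that $y$ is not a global minimum. Assume that $J$ is strictly increasing, or that $J$ is increasing and $y$ is the only minimizer on $B(q,r)$. Then $\|y-q\|=r$ and $f(t,y(t))\le f(t,q(t))$ a.e. Moreover, for each $v\in X$ and a.e. $t$,*
$$f(t,v(t))\le f(t,y(t))\quad\Longrightarrow\quad|v(t)-q(t)|\ge|y(t)-q(t)|.\tag{1}$$

*Proof.* No minimizer $z$ on $B(q,r)$ can satisfy $\|z-q\|<r$. Such a $z$ would be a local minimum, and a strict one under the second assumption. By (B1) or (B2) it would be global, and then so would $y$. In particular, $\|y-q\|=r$.

Suppose that (1) fails on a set $A$ of positive measure. Then $z=1_Av+1_{T\setminus A}y$ satisfies $J_f(z)\le J_f(y)$ and $\|z-q\|<r$, which has just been excluded. Finally, (1) with $v=q$ shows that, for a.e. $t$, either $y(t)=q(t)$ or $f(t,y(t))<f(t,q(t))$. □

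The first part of the next lemma is the usual packing argument for nearest neighbor tours (compare [5, 15]).

LEMMA 2. *A nearest neighbor path $x_0,\dots,x_n$ of diameter $\delta$ satisfies*
$$\sum_{k<n}\ell_k^p\le(3\delta)^p\sum_{i=1}^n i^{-p/d}.$$
*If $d=1$, it also satisfies $\sum_{k<n}\ell_k^p\le\Lambda\delta^p$.*

*Proof.* We may assume $\delta>0$. Let $0<\varepsilon\le\delta$. The points $x_k$ with $\ell_k\ge\varepsilon$ are at mutual distances at least $\varepsilon$. The open balls of radius $\varepsilon/2$ around them are disjoint and lie in a ball of radius $3\delta/2$, so there are at most $(3\delta/\varepsilon)^d$ of them. Hence the $i$-th longest edge has length at most $3\delta i^{-1/d}$, and the first inequality follows.

Now let $d=1$. After deleting each $x_k$ with $\ell_k=0$, we may assume that the points are distinct. For $k<n$, let $U_k$ be the component of $\mathbb R\setminus\{x_{k+1},\dots,x_n\}$ containing $x_k$. Then $x_{k+1}$ is an endpoint of $U_k$ nearest to $x_k$. Consequently, for $1\le k<n$, the interval $U_{k-1}$ is one of the two components of $U_k\setminus\{x_k\}$. Let $m\le n-1$ be the first index for which $U_m$ is unbounded.

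For $k\ge m$, the point $x_k$ lies outside the convex hull of the later points, so
$$\ell_k=\operatorname{diam}\{x_k,\dots,x_n\}-\operatorname{diam}\{x_{k+1},\dots,x_n\}.$$
Thus $\sum_{k\ge m}\ell_k\le\delta$, and $\sum_{k\ge m}\ell_k^p\le\delta^p$.

For $k<m$, let $g_k\le\delta$ be the length of $U_k$, and put $g_{-1}=0$. We have $g_k\ge2\ell_k$ and $g_{k-1}\le g_k-\ell_k$. Since $g\mapsto g^p-(g-\ell_k)^p$ is non-decreasing for $g\ge\ell_k$,
$$g_k^p-g_{k-1}^p\ge g_k^p-(g_k-\ell_k)^p\ge(2^p-1)\ell_k^p.$$
Summation gives $\sum_{k<m}\ell_k^p\le\delta^p/(2^p-1)$. The two bounds add up to $\Lambda\delta^p$. □

These lemmas give a quantitative form of (B1) and (B2).

THEOREM 1. *Let $u_0,\dots,u_n$ be a descent sequence of radius $r$, and suppose that $\{v\in X:J_f(v)\le J_f(u_0)\}$ has diameter at most $D<\infty$. Assume that $J$ is strictly increasing, or that $J$ is increasing and each $u_{k+1}$ is the only minimizer on $B(u_k,r)$. If $u_n$ is not a global minimum, then*
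$$n\le C\,\Phi(D/r).$$
*When $d=1$, one has more precisely $n\le\Lambda(D/r)^p$.*

*Proof.* Let $n\ge1$. None of the $u_k$ is a global minimum, so Lemma 1 applies at every step. All steps therefore have norm $r$, and in particular $\rho=D/r\ge1$. Also, $f(t,u_k(t))$ is non-increasing in $k$ for a.e. $t$. Using (1) with $q=u_k$, $y=u_{k+1}$ and $v=u_j$, $j>k$, we see that $u_0(t),\dots,u_n(t)$ is a nearest neighbor path for a.e. $t$.

Let $\delta(t)$ be the diameter of this path. Choose measurable indices $i(t)$, $j(t)$ with $\delta(t)=|u_{i(t)}(t)-u_{j(t)}(t)|$. The functions $t\mapsto u_{i(t)}(t)$ and $t\mapsto u_{j(t)}(t)$ belong to $X$ by decomposability. They lie in the initial sublevel set because $J$ is increasing. Hence $\int_T\delta^p\,d\mu\le D^p$, and Lemma 2 yields
$$nr^p=\int_T\sum_{k<n}|u_{k+1}-u_k|^p\,d\mu\le(3D)^p\sum_{i=1}^ni^{-p/d}.$$

If $p>d$, the last sum is bounded, so $n\le C\rho^p$. If $p<d$, it is at most $Cn^{1-p/d}$, so $n\le C\rho^d$. If $p=d$, we get $n\le a(1+\log n)$ with $a=(3\rho)^d$. Since $1+\log n\le2\sqrt n$, this gives first $n\le4a^2$ and then $n\le a(1+2\log(2a))\le C\rho^d\log(1+\rho)$.

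For $d=1$, the second part of Lemma 2 gives $nr^p\le\Lambda D^p$ in the same way. □

We turn to lower bounds. From now on $\mu(T)=1$, $Q=[0,1]^d$, and, unless stated otherwise, $X$ is the set $X_Q$ of all classes of measurable functions from $T$ into $Q$. Its diameter is $\sqrt d$. Let $\mathcal L$ be the family of bounded functions $f:T\times Q\to\mathbb R$ which are measurable in $t$ and 1-Lipschitz in $x$. For $f\in\mathcal L$, put
$$I_f(u)=\int_Tf(t,u(t))\,d\mu.$$
This is $J_f$ when $J$ is the upper integral, which is strictly increasing [3, Remark 1].

The passage from descent sequences to paths can be reversed.

LEMMA 3. *Let $x_0,\dots,x_n$, $n\ge1$, be a strict nearest neighbor path in $Q$ whose edges all have length at least $r>0$. Put $N=\lceil r^{-p}\sum_{i<n}\ell_i^p\rceil$. Then there is $f\in\mathcal L$ such that $I_f$ has a unique infinite descent sequence of radius $r$ starting from the constant $x_0$, and this sequence first reaches a global minimum at step $N$.*

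*Proof.* We let every $t$ run through the path on its own schedule. Put $S_i=\sum_{j<i}\ell_j^p$. As $\mu$ is non-atomic, there is a uniformly distributed measurable function $\xi:T\to[0,1)$. Define
$$k_i(t)=\left\lfloor\frac{S_i+\xi(t)\ell_i^p}{r^p}\right\rfloor\quad(0\le i<n),\qquad k_n(t)=\infty.$$
Consecutive numerators differ by $(1-\xi)\ell_i^p+\xi\ell_{i+1}^p\ge r^p$. Hence $0\le k_0<\dots<k_{n-1}\le N-1$.

Let $u_k(t)=x_i$, where $i$ is the least index with $k_i(t)\ge k$. Then $u_0\equiv x_0$ and $u_k\equiv x_n$ for $k\ge N$. Between times $k$ and $k+1$, the point $t$ crosses the $i$-th edge if $k=k_i(t)$, and it does not move if there is no such $i$. The number $\ell_i^p\,\mu(\{k_i=k\})$ is the length of $[S_i,S_{i+1})\cap[kr^p,(k+1)r^p)$. Summing over $i$, we obtain
$$\|u_{k+1}-u_k\|=r\quad(k\le N-2),\qquad0<\|u_N-u_{N-1}\|\le r.\tag{2}$$

Choose $\eta\in(0,1)$ so small that $\eta^2p\,d^{(p-1)/2}<1$ and
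$$\eta<|x_j-x_i|^p\ \ (j\ne i),\qquad\eta+\ell_i^p<\frac1\eta,\qquad\eta+\ell_i^p<|x_j-x_i|^p\ \ (j\ge i+2).\tag{3}$$
Put $a_i(t)=\eta^{2k_i(t)+1}$ for $i<n$, $a_n(t)=0$, $\lambda_k=\eta^{2k+2}$, and
$$f(t,x)=\min_{0\le j\le n}\big(a_j(t)+|x-x_j|\big).$$
Then $f\in\mathcal L$, and the constant $x_n$ is the only global minimum of $I_f$.

We claim that $u_{k+1}(t)$ is the only minimizer on $Q$ of $x\mapsto f(t,x)+\lambda_k|x-u_k(t)|^p$. Let $u_k(t)=x_i$. The function $\lambda_k|\cdot-x_i|^p$ has Lipschitz constant less than 1 on $Q$. So, for each $j$, the function $a_j(t)+|x-x_j|+\lambda_k|x-x_i|^p$ is minimized only at $x=x_j$. It therefore suffices to compare the numbers
$$c_j=a_j(t)+\lambda_k|x_j-x_i|^p.$$
For $j<i$ we have $c_j>a_i(t)=c_i$. If $k_i(t)>k$, then (3) gives $c_i\le\eta\lambda_k<c_j$ for all $j\ne i$. If $k_i(t)=k$, then $c_{i+1}\le\lambda_k(\eta+\ell_i^p)$. By (3), this is smaller than $c_i=\lambda_k/\eta$ and than every $c_j$ with $j\ge i+2$. The claim follows.

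Let $k\le N-2$ and $v\in B(u_k,r)$, $v\ne u_{k+1}$. Integrating and using (2), we get
$$I_f(u_{k+1})+\lambda_kr^p<I_f(v)+\lambda_k\|v-u_k\|^p\le I_f(v)+\lambda_kr^p.$$
So $u_{k+1}$ is the only minimizer on $B(u_k,r)$. Finally, by (2), the unique global minimum $u_N$ lies in $B(u_{N-1},r)$ and differs from $u_{N-1}$. □

When $d\ge2$, a path can sweep the cube at a fine scale while keeping away from the points reserved for coarser scales. This is the source of the logarithm.

LEMMA 4. *Let $d\ge2$ and $m\ge1$. There is a strict nearest neighbor path in $Q$, with all edges of length at least $4^{-m-1}$, which has at least $3\cdot4^{jd}$ edges of length $4^{-j-1}$ for each $j=1,\dots,m$.*

*Proof.* Put $h_j=4^{-j-1}$ and divide $Q$ into $4^{jd}$ cubes of side $4h_j$. The convex hull of their centers is $Q_j=[2h_j,1-2h_j]^d$. Run through the centers in the usual back-and-forth order, layer by layer, so that consecutive centers are at distance $4h_j$. This enumeration can start at any prescribed vertex of $Q_j$, and it ends at a vertex of $Q_j$. Divide each segment between consecutive centers into four equal parts. We obtain a list $P_j$ of distinct points with $4(4^{jd}-1)\ge3\cdot4^{jd}$ edges of length $h_j$.

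Concatenate $P_m,P_{m-1},\dots,P_1$, starting $P_{j-1}$ at the vertex of $Q_{j-1}$ nearest to the last point of $P_j$.

The points of $P_j$ lie in $h_j\mathbb Z^d$, and each has at least $d-1\ge1$ coordinates in $h_j(4\mathbb Z+2)$. The later lists lie in $4h_j\mathbb Z^d$. They are therefore at distance at least $2h_j$ from $P_j$. In particular, the edges joining different lists are long enough.

Suppose that two points of $P_j$ are at distance $h_j$. They differ in a single coordinate, and for one of them this coordinate is not in $h_j(4\mathbb Z+2)$. That point is interior to a segment of the enumeration running in this coordinate direction. Hence the two points are consecutive in $P_j$. This proves the strict nearest neighbor property at each point of $P_j$ except the last.

For $j\ge2$, the last point of $P_j$ is a vertex of $Q_j$, and all later points lie in $Q_{j-1}$. Its unique nearest point in $Q_{j-1}$ is the corresponding vertex, which is the first point of $P_{j-1}$. □

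THEOREM 2. *For every $0<r\le1/16$ there are $f\in\mathcal L$ and a constant $u_0\in X_Q$ such that the descent sequence of $I_f$ of radius $r$ starting from $u_0$ is unique and first reaches a global minimum after*
$$N\ge c\,\Phi(1/r)$$
*steps. If $d=1$, then for every $0<r<1$ one can achieve $N\ge\Lambda(r^{-p}-1)$.*

*Proof.* Let $d\ge2$, and let $m\ge1$ be the largest integer with $4^{-m-1}\ge r$. Lemmas 3 and 4 give
$$N\ge3\cdot4^{-p}\,r^{-p}\sum_{j=1}^m4^{j(d-p)}.$$
Keep the first term if $p>d$, all $m$ terms if $p=d$, and the last term if $p<d$. Since $4^{m+2}>1/r$, the assertion follows.

Let $d=1$, and let $m\ge0$ be the largest integer with $2^{-m}>r$. Take $0<\theta<1/2$ with $\theta^m\ge r$, and put $y_0=0$, $y_i=\theta+\dots+\theta^i$. For $i\ge1$ we have $1-y_i>2^{-i}>\theta^i$. So
$$y_m,\ y_{m-1},\ \dots,\ y_0,\ 1$$
is a strict nearest neighbor path with edge lengths $\theta^m,\dots,\theta,1$. As $\theta\uparrow1/2$, the sum of their $p$-th powers tends from below to
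$$\Lambda(1-2^{-(m+1)p})\ge\Lambda(1-r^p).$$
The ceiling function is left-continuous, so Lemma 3 gives $N\ge\Lambda(r^{-p}-1)$ when $\theta$ is close enough to $1/2$. □

Since $\Lambda\le2$, Theorems 1 and 2 show that, for $d=1$, $X=X_Q$ and $0<r<1$, the worst-case number of steps lies between $\Lambda r^{-p}-2$ and $\Lambda r^{-p}+1$.

One may hope to do better by centering the balls elsewhere than at the last minimizer, as is possible for convex functions [4].

DEFINITION 4. A *question* is a pair $(q,s)$ with $q\in X_Q$ and $0<s\le r$. Its *answer* consists of the minimum value of the functional on $B(q,s)$ and the set of all points where this value is attained. A *method of radius $r$* is a deterministic rule which chooses each question as a function of the preceding answers.

We need to know when an integrand can be lowered without changing an answer. The next lemma also shows that, for $f\in\mathcal L$, the minimum on every ball is attained. Functions in $X_Q$ will be identified with fixed representatives.

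LEMMA 5. *Let $f\in\mathcal L$ and $s>0$, and suppose that $B(q,s)$ contains no global minimum of $I_f$. Then $I_f$ attains its minimum on $B(q,s)$, and there is $\lambda>0$ with the following property. Put*
$$m(t)=\min_{x\in Q}\big(f(t,x)+\lambda|x-q(t)|^p\big).$$
*If $g\in\mathcal L$, $g\le f$, and*
$$g(t,x)<f(t,x)\quad\Longrightarrow\quad g(t,x)+\lambda|x-q(t)|^p>m(t),\tag{4}$$
*then $I_g$ and $I_f$ give the same answer to $(q,s)$, and $B(q,s)$ contains no global minimum of $I_g$.*

*Proof.* For $\lambda\ge0$, let $m_\lambda(t)$ be the minimum of $f(t,\cdot)+\lambda|\cdot-q(t)|^p$ on $Q$, and let $Y_\lambda(t)$ be the set where it is attained. By the measurable maximum theorem [1, Theorem 18.19], the minimizers of a Carathéodory function over a measurable multifunction with non-empty compact values form another such multifunction, which has a measurable selection. Applying this twice, we obtain measurable selections $y_\lambda^-$ and $y_\lambda^+$ of $Y_\lambda$ which are, respectively, nearest to and farthest from $q(t)$.

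The function $\lambda\mapsto m_\lambda(t)$ is the minimum of a compact family of affine functions with slopes in $[0,d^{p/2}]$. Its right and left derivatives are the least and the greatest active slopes. Hence $\varphi(\lambda)=\int_Tm_\lambda\,d\mu-\lambda s^p$ is continuous and concave, with
$$\varphi'_+(\lambda)=\|y_\lambda^--q\|^p-s^p,\qquad\varphi'_-(\lambda)=\|y_\lambda^+-q\|^p-s^p.$$
As $y_0^-$ is a global minimum of $I_f$, we have $\varphi'_+(0)>0$. Also $\varphi(\lambda)\le I_f(q)-\lambda s^p\to-\infty$. So $\varphi$ has a maximum at some $\lambda>0$, where $\|y_\lambda^--q\|\le s\le\|y_\lambda^+-q\|$. Since $\mu$ is non-atomic, some function $y=1_Ay_\lambda^++1_{T\setminus A}y_\lambda^-$ satisfies $\|y-q\|=s$.

For $v\in B(q,s)$,
$$I_f(v)\ge\int_Tm_\lambda\,d\mu-\lambda\|v-q\|^p\ge\varphi(\lambda).$$
Equality holds throughout exactly when $v(t)\in Y_\lambda(t)$ a.e. and $\|v-q\|=s$, and this is the case for $v=y$. The answer to $(q,s)$ is thus determined by $\lambda$, $m_\lambda$ and $Y_\lambda$.

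By (4) and $g\le f$, replacing $f$ by $g$ changes neither $m_\lambda$ nor $Y_\lambda$, so the answer is unchanged. The last assertion follows from $\min I_g\le\min I_f<\varphi(\lambda)$. □

THEOREM 3. *Let $X=X_Q$ and $0<r\le r_0$.*

(a) *For every method of radius $r$ there are $f\in\mathcal L$ and $n\ge c\,r^{-\max\{p,d\}}$ such that, when the method is run on $I_f$, none of its first $n$ balls contains a global minimum.*

(b) *There is a method of radius $r$, using just one arbitrary minimizer from each answer, with the following property. If $J$ is strictly increasing and $J_f$ attains a finite minimum on each ball of radius $r$, then one of the first $C\,r^{-\max\{p,d\}}$ minimizers used is a global minimum.*

*Proof.* (a) We construct $0=f_0\ge f_1\ge\dots\ge f_n$ in $\mathcal L$. Let $(q_k,r_k)$ be the $k$-th question asked by the method when it is run on $I_{f_{k-1}}$. We shall choose $f_k$ so that $B(q_k,r)$ contains no global minimum of $I_{f_k}$. Lemma 5, applied to $f_k$ and $(q_k,r_k)$, then provides $\lambda_k>0$ and a function $m_k$. We shall also ensure that, for $1\le j<k$,
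$$f_k(t,x)<f_j(t,x)\quad\Longrightarrow\quad f_k(t,x)+\lambda_j|x-q_j(t)|^p>m_j(t).\tag{5}$$
By Lemma 5 and induction, the method run on $I_{f_k}$ then begins with the questions $(q_1,r_1),\dots,(q_k,r_k)$, and none of these balls contains a global minimum. So $f=f_n$ is as required. We give one construction with $n\ge cr^{-p}$ and one with $n\ge cr^{-d}$.

*First construction.* Put $n=\lfloor(4r)^{-p}\rfloor$ and $\delta=1/(16n)$. Take disjoint sets $T_1,\dots,T_n$, each of measure $(4r)^p$, and let $e_1$ be the first coordinate vector.

At stage $k$, for $t\in T_k$, consider the $n$ points $\frac{i}{4n}e_1$, $0\le i<n$, if the first coordinate of $q_k(t)$ is at least $1/2$. Otherwise consider the $n$ points $(1-\frac i{4n})e_1$. All these points are at distance greater than $1/4$ from $q_k(t)$. Each $q_j(t)$, $j<k$, is at distance less than $2\delta$ from at most one of them. Let $z_k(t)$ be the first of them whose distance from every $q_j(t)$, $j<k$, is at least $2\delta$. The function $z_k$ is measurable.

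Choose $0<\varepsilon_k<\delta$ with $\varepsilon_k<\lambda_j\delta^p$ for all $j<k$. Put
$$f_k(t,x)=\min\{0,\ |x-z_k(t)|-\varepsilon_k\}\quad(t\in T_k),$$
and $f_k=f_{k-1}$ elsewhere. Every global minimum of $I_{f_k}$ equals $z_k$ a.e. on $T_k$. Its distance from $q_k$ therefore exceeds $\frac14\mu(T_k)^{1/p}=r$.

If $f_k(t,x)<f_j(t,x)$, then $t\in T_i$ for some $j<i\le k$, and $|x-z_i(t)|<\delta$. Thus $f_j(t,\cdot)=0$, $m_j(t)=0$ and $|x-q_j(t)|>\delta$. It follows that
$$f_k(t,x)+\lambda_j|x-q_j(t)|^p>-\varepsilon_i+\lambda_j\delta^p>0,$$
which is (5).

*Second construction.* Slightly perturb a grid of spacing $3r$ to obtain a finite set $G\subset Q$ with at least $(3r)^{-d}$ points, at mutual distances greater than $2r$, no $d+2$ of which lie on a sphere. By compactness of $Q$, there is $\sigma>0$ such that, for every $x\in Q$ and $s\ge0$, at most $d+1$ points $z\in G$ satisfy $s\le|z-x|\le s+\sigma$. Let $n$ be the largest integer with $n(d+2)<\#G$.

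Start with $Z_0(t)=G$ and $b_0=0$. At stage $k$, choose a number $b_k<b_{k-1}$, as specified below, and put
$$\begin{aligned}
W_k(t)&=\{z\in Z_{k-1}(t):|z-q_k(t)|>r\},\\
f_k(t,x)&=\min\{f_{k-1}(t,x),\ b_k+\operatorname{dist}(x,W_k(t))\},\\
Z_k(t)&=\{z\in W_k(t):|z-q_k(t)|>\operatorname{dist}(q_k(t),W_k(t))+\sigma\}.
\end{aligned}$$
Each stage removes at most $1+(d+1)$ points, so these sets are non-empty for $k\le n$. They depend measurably on $t$, and $f_k\in\mathcal L$. Since $f_{k-1}\ge b_{k-1}>b_k$, the set of minimizers of $f_k(t,\cdot)$ is $W_k(t)$. Hence $B(q_k,r)$ contains no global minimum of $I_{f_k}$, and $\lambda_k$, $m_k$ are defined.

The function
$$\psi_k(s)=\min_{0\le\theta\le1}\big((1-\theta)s+\lambda_k\theta^ps^p\big)\qquad(s\ge0)$$
is continuous and strictly increasing. For $z,q\in Q$, the minimum of $|x-z|+\lambda_k|x-q|^p$ over $x\in Q$ is attained on the segment $[q,z]$ and equals $\psi_k(|z-q|)$. In particular,
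$$m_k(t)\le b_k+\psi_k\big(\operatorname{dist}(q_k(t),W_k(t))\big).$$
Put $\kappa_k=\min_{0\le s\le\sqrt d}\,(\psi_k(s+\sigma)-\psi_k(s))>0$. By the definition of $Z_k(t)$,
$$b_k+|x-z|+\lambda_k|x-q_k(t)|^p\ge m_k(t)+\kappa_k\qquad(x\in Q,\ z\in Z_k(t)).\tag{6}$$

We take $b_k$ so close to $b_{k-1}$ that $b_k>b_j-\kappa_j$ for all $1\le j<k$. This is possible because $b_{k-1}$ satisfies the same inequalities. If $f_k(t,x)<f_j(t,x)$, then $f_k(t,x)=b_i+|x-z|$ for some $j<i\le k$ and some $z\in W_i(t)\subseteq Z_j(t)$. As $b_i>b_j-\kappa_j$, inequality (6) at stage $j$ gives (5).

(b) We use a Peano–Hilbert curve, that is, a surjection $\gamma:[0,1]\to Q$ with $|\gamma(s)-\gamma(s')|\le H|s-s'|^{1/d}$, where $H$ depends only on $d$ (see [14]). Start with $s_1\equiv0$. Given the measurable function $s_k$, put $q_k(t)=\gamma(\min\{s_k(t),1\})$. Let $y_k$ be a minimizer on $B(q_k,r)$, and set
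$$s_{k+1}(t)=s_k(t)+H^{-d}|y_k(t)-q_k(t)|^d.$$

Suppose that none of $y_1,\dots,y_n$ is a global minimum. Define $w\in X_Q$ by $w(t)=y_k(t)$, where $k\le n$ is the least index minimizing $f(t,y_k(t))$. By Lemma 1, we have $\|y_k-q_k\|=r$ for all $k\le n$, and, for a.e. $t$,
$$|y_k(t)-q_k(t)|\le|w(t)-q_k(t)|\qquad(k\le n).$$
Fix such a $t$, and choose $s^*\in[0,1]$ with $\gamma(s^*)=w(t)$. If $s_k(t)\le s^*$, then $|y_k(t)-q_k(t)|^d\le H^d(s^*-s_k(t))$, and so $s_{k+1}(t)\le s^*$. By induction $s_{n+1}(t)\le1$, that is,
$$\sum_{k=1}^n|y_k(t)-q_k(t)|^d\le H^d.$$
The sum of the $p$-th powers is then at most $H^p$ if $p\ge d$. By Hölder's inequality, it is at most $H^pn^{1-p/d}$ if $p<d$. Its integral is $nr^p$, so in both cases $n\le(H/r)^{\max\{p,d\}}$. □

REMARK 1. Descent sequences are the trajectories of the ball-proximal method of [9]. For a closed proper convex function on a Euclidean space, that method stops within $\lceil(R/r)^2\rceil$ steps, where $R$ is the initial distance to the set of minima [9, Theorem 8.1]. Refinements, and extensions under other geometric hypotheses, are given in [8, 13]. By Theorem 2, the bound $\lceil(R/r)^2\rceil$ is false for integral functionals on decomposable subsets of $L^2$, for every $d$.

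For approximate convex minimization, Carmon et al. [4] obtained acceleration to order $(R/r)^{2/3}$, up to logarithms, with a matching lower bound. Theorem 3 shows that, for exact minimization on $X_Q$, a deterministic method can gain at most a logarithm in the worst case. We make no claim about randomized methods. A trust-region method with linearized models for binary-valued functions is studied in [10], where the goal is stationarity.

The adaptive constructions in Theorem 3(a) are instances of the resisting oracle technique [12], and space-filling curves are a classical tool of global optimization [14]. Lemma 4 has precedents in the logarithmic lower bounds for sums of $d$-th powers of edge lengths of geometric graphs [2] and for the nearest neighbor heuristic [11].

REMARK 2. In the class of [3], the descent sequence may need as many steps to halve the error as to remove it. If $\Theta$ is an increasing homeomorphism of $\overline{\mathbb R}$, then $\Theta\circ I_f$ is again of the form $J_f$ with $J$ strictly increasing, and it has the same descent sequences. In Theorem 2 we may therefore arrange that $\min J_f=0$, $J_f(u_0)=1$ and $J_f(u_{N-1})\ge1/2$.

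REMARK 3. Theorem 1 needs both the finite dimension of the range and the bounded sublevel set. Let $x_0,x_1,\dots$ and $x_\infty$ be points of a Hilbert space with $|x_{k+1}-x_k|=1$ and $|x_j-x_k|\ge\sqrt2$ for $k+2\le j\le\infty$. Let $X$ consist of the $L^p$ functions with values among these points. Put $\eta=1/4$, $f(t,x_k)=\eta^{2k+1}$ and $f(t,x_\infty)=0$. The comparison of the numbers $c_j$ in Lemma 3, with $k_i=i$, shows that the constants $x_0,x_1,\dots$ form a descent sequence of $I_f$ of radius 1. It never reaches the global minimum $x_\infty$.

In $\mathbb R$ one can take $x_k=k$ and $x_\infty=-2$. In $\ell^2$, with orthonormal basis $e_0,e_1,\dots$, one can take $x_k=(e_{k+1}+e_{k+2})/\sqrt2$ and $x_\infty=e_0$; then $X$ has diameter $\sqrt2$.

REMARK 4. When $J$ is only increasing, the uniqueness assumption in Theorem 1 cannot be replaced by strict decrease of the values. Take $d=1$, $p=2$, $X=X_Q$, $r=1/4$ and $f(t,x)=x$. Let $\beta_0,\beta_1,\dots$ be independent functions on $T$, each equal to 0 or 1 with probability $1/2$, and put
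$$u_k=\tfrac14(\beta_k+2\beta_{k+1}+\beta_{k+2}).$$
Then $\|u_{k+1}-u_k\|^2=4/64=r^2$, while $\|u_k-u_j\|^2\ge10/64$ for $j\ge k+2$. Since $u_k-u_j$ is symmetrically distributed, $\|(u_k-u_j)^+\|^2\ge5/64>r^2$ for these $j$.

Define an increasing functional by $J(\alpha)=0$ if $\alpha\le0$ a.e., and otherwise by
$$J(\alpha)=1+\inf\big(\{2\}\cup\{2^{-j}:\alpha\le u_j\text{ a.e.}\}\big).$$
The ball $B(u_k,r)$ does not contain 0, because $\|u_k\|\ge1/2$. By the preceding estimate, it contains no function $v\le u_j$ with $j\ge k+2$. Hence $u_{k+1}$ minimizes $J_f$ on this ball, with value $1+2^{-k-1}$. So $u_1,u_2,\dots$ is an infinite descent sequence whose values decrease strictly to 1, although the minimum of $J_f$ is 0.
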